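# MINIMAX RATES FOR NONPARAMETRIC AUTOREGRESSION WITH A FIXED PROPORTION OF OUTLIERS IN BOUNDED PATCHES

Claude

*Autonomous unpublished manuscript*

> A stationary Markov chain of order $p$ on $[0,1]$ has a positive $s$-Hölder transition density, close to one satisfying two nondegeneracy conditions. Some observations are replaced by outliers whose times and values are independent of the chain. We show that if the outliers come in separated patches of bounded length, and a positive fraction of the windows of a fixed length is clean, then the transition distribution function is identifiable, even when most observations are outliers. Its local minimax rate, when independent outliers of unknown law are also allowed, is $T^{-s/(2s+2p)}$. If the outlying values do not cluster, the rate is that of clean data. Without the bound on the patches, an arbitrarily small fixed proportion of outliers destroys identifiability.

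*AMS 2020 subject classifications.* Primary 62G35; secondary 62M05, 62C20.

*Key words and phrases.* Robust nonparametric autoregression, replacement outliers, identifiability, minimum distance, minimax rates.

## 1. Introduction.

Let $\{Y_t\}$ be a stationary Markov chain of order $p$, put $X_t=(Y_{t-p},\dots,Y_{t-1})$, and write $F(y|x)$ for the distribution function of $Y_t$ given $X_t=x$. The robust autoregression function $g(x)$ is the root of

$$\int\psi\big((y-g(x))/\sigma(x)\big)\,dF(y|x)=0,\tag{1.1}$$

where $\psi$ is an odd increasing score and $\sigma(x)$ is the conditional median absolute deviation. Robinson (1984) and Collomb and Härdle (1986) studied kernel M-estimators of such functions. Boente and Fraiman (1989, 1990) allowed an unknown scale and nearest-neighbor weights, and proved consistency and asymptotic normality under mixing.

These theorems concern the process that is observed. If some $Y_t$ have been replaced by outliers, the target of the estimators becomes the functional (1.1) of the contaminated process. Each outlier enters once as a response and $p$ times as a regressor, and a bounded score does not remove the resulting bias. We ask whether $g$ itself can be recovered when the proportion of outliers stays fixed as the sample grows.

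For independent data from a nonparametric family the answer is no. Huber (1964) showed that contamination leaves an unavoidable bias, and Chen, Gao and Ren (2018) gave a general form of this bound. For an $s$-Hölder density at a point, a proportion $\varepsilon$ of outliers costs $\varepsilon^{s/(s+1)}$ [Liu and Gao (2019)].

The time series literature has mostly aimed at keeping the bias small. See Martin and Yohai (1986), who formulated the replacement model with isolated and patchy outliers, and Muler, Peña and Yohai (2009). The risk bounds of Lecestre (2023) for Markov processes contain a term that grows with the contamination. The kernel estimator of Lovas and Tukora (2026) needs most of its data blocks to be clean. For linear Gaussian autoregression, Bhatia, Jain, Kamalaruban and Kar (2016) obtained consistency with $O(T/\log T)$ additive outliers among $T$ observations.

Two lines of work suggest that more is possible. In linear regression with a clean design, outliers in the response that are independent of the data do not prevent consistency [d'Orsi, Novikov and Steurer (2021)]. Also, serial dependence can identify a hidden Markov chain with continuous states [Hu and Shum (2012), Gassiat, Le Corff and Lehéricy (2020)]. The latter results are the closest to ours. They require the observation errors to follow a stochastic model, which outliers with arbitrary times and values do not.

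Our model is the following. Fix $s>0$ and $M>1$. Let $\mathcal Q$ be the set of transition densities $q(y|x)$ on $[0,1]^{p+1}$ with $q\ge1/M$ and Hölder norm of order $s$ at most $M$. In particular $q\le M$. The loss is

$$\rho(q,q')=\sup_{x,y}|F(y|x)-F'(y|x)|.$$

A *scheme* $\omega$ consists of disjoint sets $W,R\subset\{1,\dots,T\}$, numbers $w_t\in[0,1]$ for $t\in W$, and a probability $H$ on $[0,1]$. We observe

$$Z_t=w_t\ \ (t\in W),\qquad Z_t\sim H\ \ (t\in R),\qquad Z_t=Y_t\ \text{ otherwise},\tag{1.2}$$

where the draws from $H$ are independent of each other and of the chain. The whole scheme is unknown. The set $W$ carries arbitrary outliers, and $R$ allows for contamination of Huber's type.

For a fixed $n$, given in Section 2, let $\hat Q$ be the empirical law of the windows $(Z_{t+1},\dots,Z_{t+n})$, $0\le t\le T-n$, and let $Q(q,\omega)=E\hat Q$. A *box* is a product of intervals. For a signed measure $\mu$ and $0<h\le1/2$ put

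$$\|\mu\|=\sup_{J}|\mu(J)|,\qquad \|\mu\|_h=\max_{0\le j\le p}h^{-j}\sup_{J\in\mathcal J_j}|\mu(J)|,$$

where $J$ runs over all boxes and $\mathcal J_j$ consists of those with at least $j$ sides of length at most $h$. We use minimum distance estimators, in the spirit of Donoho and Liu (1988). Let $\hat q$ and $\tilde q$ be the first components of pairs $(q',\omega')$ that minimize, to within $1/T$,

$$\|\hat Q-Q(q',\omega')\|\quad\text{and}\quad\|\hat Q-Q(q',\omega')\|_{h_T},\qquad h_T=(T^{-1}\log T)^{1/(2s+p)},\tag{1.3}$$

respectively. Here $q'\in\mathcal Q$ and $\omega'$ is admissible in the sense of Section 2. We take universally measurable selections.

Section 2 states the results. Under the assumptions listed there, Theorem 1 shows that $Q(q,\omega)$ determines $q$ in a stable way, and Theorems 2 and 3 give the local minimax rates. Theorem 4 shows that identifiability fails when the patches may be arbitrarily long. Thus the decisive feature of the outliers is the length of their patches and not their proportion. Section 3 contains the proofs.

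## 2. Identifiability and rates of convergence.

Fix an integer $L\ge1$ and $0<\gamma<1$. Put $\ell=p(L+1)$. Let $m=L+1$ if $p=1$ and $m=1$ otherwise. The window length is $n=\ell+p+1+m$, and $T\ge2n$ throughout. Call a set of integers *thin* if it contains no progression $t,t+p,\dots,t+Lp$. The first two assumptions concern a density $q_0\in\mathcal Q$, and the others concern the scheme.

**H1.** For every $v\in[0,1]^{p-1}$ and every interval $I\subset[0,1]$ of positive length, the only finite signed measure $\mu$ with $\int q_0(y|a,v)\,\mu(dy)=0$ for all $a\in I$ is $\mu=0$.

**H2.** The map $x\mapsto q_0(\cdot|x)$ is not constant on any line of $[0,1]^p$ parallel to an axis.

**H3.** The set $W$ is thin.

**H4.** At least a fraction $\gamma$ of the $T-n+1$ windows contain no outlier.

**H5.** There is a constant $M_1\ge1$ with the following property. Given $j\le p$ positions in the window and $j$ intervals of length at most $h_T$, the expected fraction of windows having outliers at these positions, with values in these intervals, is at most $M_1h_T^j$.

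A scheme is *admissible* if it satisfies H3 and H4. We call $q_0$ *interior* if the inequalities defining $\mathcal Q$ are strict. Constants $c,C>0$ may depend on $p,s,M,L,\gamma$ and $q_0$, but not on $T$ or on the schemes.

**THEOREM 1.** *Let $q_0$ satisfy H1 and H2. There is a neighborhood $\mathcal N$ of $q_0$ in $\mathcal Q$, for the uniform norm, such that*

$$\rho(q,q')\le C\,\|Q(q,\omega)-Q(q',\omega')\|^{s/(s+p)}$$

*for all $T$, all $q\in\mathcal N$, $q'\in\mathcal Q$ and all admissible $\omega,\omega'$.*

In the next theorem we also allow a *$\delta$-modification*. This means that, after (1.2), further observations are changed in any way, possibly depending on the whole series, and that their expected number is at most $\delta T$.

**THEOREM 2.** *Let $q_0$ and $\mathcal N$ be as in Theorem 1, and let $0\le\delta\le1$. Then*

$$\sup E\rho(\hat q,q)\le C\big(T^{-s/(2s+2p)}+\delta^{s/(s+p)}\big),$$

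*where the supremum is over $q\in\mathcal N$, admissible schemes and $\delta$-modifications. If $q_0$ is interior and $T$ is large, every estimator satisfies the reverse inequality with $c$ in place of $C$.*

**THEOREM 3.** *Let $q_0$ and $\mathcal N$ be as in Theorem 1, and let $T$ be large. Then*

$$\sup E\rho(\tilde q,q)\le C(M_1)\,(T^{-1}\log T)^{s/(2s+p)},$$

*where the supremum is over $q\in\mathcal N$ and admissible schemes satisfying H5. If $q_0$ is interior, no estimator has a better rate over $\mathcal N$, even without outliers.*

**THEOREM 4.** *Let $q,q'\in\mathcal Q$. There are two random schemes, independent of the respective chains, with $R=\emptyset$ and*

$$E|W|\le C(p,M)\Big(1+T\int|q-q'|\,dx\,dy\Big),$$

*under which $q$ and $q'$ give exactly the same law to $(Z_1,\dots,Z_T)$.*

**COROLLARY.** *Let $\psi$ be odd with a continuous positive derivative. Under the assumptions of Theorems 2 and 3, their upper bounds also hold for $E\sup_x|\hat g(x)-g(x)|$, where $\hat g$ is the functional (1.1) of $\hat q$ or $\tilde q$, respectively. The constants then depend also on $\psi$.*

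REMARK 2.1. Some dependence is necessary, since Huber's argument applies when $q(y|x)$ is free of $x$. H1 is a completeness condition of the kind used by Hu and Shum (2012), and it implies H2 when $p=1$. Suppose that $\theta(x)$ is smooth and is not constant on any segment parallel to an axis. It need not be monotone. Then H1 and H2 hold in the following cases.

(a) The law $q_0(\cdot|x)$ is normal with mean $\theta(x)$ and a smooth positive variance depending on $(x_2,\dots,x_p)$, conditioned to $[0,1]$. H1 follows from uniqueness of the Laplace transform.

(b) The chain is the image, under the logistic distribution function, of an autoregression on the real line with location $\theta$ and standard logistic errors. Here $q_0(y|x)=b\{1+(b-1)(1-y)\}^{-2}$ with $b=e^{\theta(x)}$. By analytic continuation to $b=1$, all moments of the measure in H1 vanish.

Moreover, every smooth positive transition density is a limit, with any given number of derivatives, of densities satisfying H1 and H2. Approximate it by a positive polynomial, add a small positive multiple of $e^{(x_1+\dots+x_p)y}$ and normalize. Suppose $\mu$ annihilates the result as one $x_j$ runs over an interval. Then the Laplace transform of $\mu$ is a polynomial bounded on vertical lines. So $\mu$ is a multiple of the point mass at $0$, and it vanishes by positivity.

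REMARK 2.2. H3 holds when $W$ consists of patches of length at most $Lp$, separated by at least $p$ other times. The proportion of times in $W$ can then approach $(1-\gamma)L/(L+1)$. Random schemes independent of the chain are covered by conditioning. For instance, let $W=\emptyset$ and let each time belong to $R$ independently with any probability $\varepsilon<1$. If $\gamma<(1-\varepsilon)^n$, this scheme is admissible outside an event of exponentially small probability. It satisfies H5 if $H$ has a bounded density.

When $q'$ is close to $q$ and $T$ is large, the schemes of Theorem 4 satisfy H4 with probability near one. Hence H3 cannot be dropped.

REMARK 2.3. The estimators use $s,M,L$ and $\gamma$. The constants come from compactness and are not explicit, and we give neither an efficient algorithm nor a limit law. Additive outliers depend on the chain, so they are covered only through $\delta$.

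## 3. Proofs.

The idea is that a window containing an outlier has a law that factorizes, while a clean window is far from every short sum of such laws.

For a measure $\mu$ we write $\mu_A$ for its marginal on the coordinates in $A$, and $\mu(f)=\int f\,d\mu$. Consider a block $\{1,\dots,k\}$ with $k\ge\ell$, and divide it into residue *classes* modulo $p$. A signed measure on $[0,1]^k$ is *split* if it is the product of a measure on the coordinates in $A$ and a measure on the others, where $A$ is not a union of classes. Each class has at least $L+1$ members, so *a nonempty thin set is never a union of classes.*

Let $\mathcal S_N$ be the set of sums of at most $N$ split measures. Write $\operatorname{dist}_N(\mu)$ for the $\|\cdot\|$-distance from $\mu$ to $\mathcal S_N$. This function is homogeneous and 1-Lipschitz.

The first lemma bounds a variant of the partition rank of Naslund (2020). The device of unequal dimensions, which leaves no factor square, comes from Limaye, Srinivasan and Tavenas (2021).

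**LEMMA 1.** *Assume H1, and let $\varphi,u$ be continuous functions on $[0,1]^p$, neither identically zero. The measure with density*

$$\varphi(z_1,\dots,z_p)\prod_{t=p+1}^kq_0(z_t|z_{t-p},\dots,z_{t-1})\;u(z_{k-p+1},\dots,z_k)\tag{3.1}$$

*has $\operatorname{dist}_N>0$ for every $N$.*

PROOF. For $t>p$ put $b_t=(N+1)^{2^t}$, and let $j_t\le p$ be the first member of the class of $t$. For $j\le p$ put $b_j=\prod_{t>p:\,j_t=j}b_t$. Let $b=\prod_{j\le p}b_j=\prod_{t>p}b_t$. Given step functions $f_{t,i}$, $i\le b_t$, attach to a measure $\mu$ the $b\times b$ matrix with entries $\mu(\prod_tf_{t,i_t}(z_t))$. Its rows are indexed by $(i_1,\dots,i_p)$ and its columns by $(i_{p+1},\dots,i_k)$. It depends continuously on $\mu$ for $\|\cdot\|$.

Suppose $\mu$ is split along $A$. Let $b'$ and $b''$ be the products of the $b_t$, $t\in A$, over $t\le p$ and over $t>p$, respectively. The matrix is the Kronecker product of a $b'\times b''$ matrix and a $(b/b')\times(b/b'')$ matrix. Its rank is therefore at most $b\min(b',b'')/\max(b',b'')$. Now

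$$\log_{N+1}(b'/b'')=\sum_{t>p}2^t\{1_A(j_t)-1_A(t)\}$$

is a nonzero integer, since some term is nonzero and the last such term dominates. So the rank is at most $b/(N+1)$, and every member of $\mathcal S_N$ has a singular matrix.

It remains to choose the $f_{t,i}$ so that the matrix of (3.1) is invertible. Since (3.1) is continuous, it suffices to do so with finite sums of point masses in place of the measures $f_{t,i}(z)\,dz$. For $t=k,k-1,\dots,p$ we construct a finite grid $\Gamma_{t-p+1}\times\dots\times\Gamma_t$ and continuous functions $u_{i_{t+1}\dots i_k}$ on $[0,1]^p$ whose restrictions form a basis of the functions on the grid. For $t=k$ take $u$ itself, and one point where it does not vanish.

Suppose this is done for some $t>p$. The basis property survives small displacements of $\Gamma_t$. Choose disjoint displaced copies $\Gamma_t^1,\dots,\Gamma_t^{b_t}$ that retain it, and let $\Gamma^*$ be their union. Define

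$$u_{i_t\dots i_k}(a,v)=\sum_{y\in\Gamma_t^{i_t}}q_0(y|a,v)\,u_{i_{t+1}\dots i_k}(v,y).$$

By H1, for fixed $v$ the vectors $(q_0(y|a,v))_{y\in\Gamma^*}$ span $\mathbb R^{\Gamma^*}$ as $a$ runs over any interval. Choosing points one at a time, we see that the $|\Gamma^*|$-tuples of points $a$ giving independent vectors form a dense open set. Hence there is a set $\Gamma_{t-p}$ of $b_t|\Gamma_t|$ points, inside any prescribed interval, such that $(q_0(y|a,v))_{a\in\Gamma_{t-p},\,y\in\Gamma^*}$ is invertible for every $v\in\Gamma_{t-p+1}\times\dots\times\Gamma_{t-1}$.

The functions $1\{y\in\Gamma_t^{i_t}\}u_{i_{t+1}\dots i_k}(v,y)$ form a basis on $\Gamma_{t-p+1}\times\dots\times\Gamma_{t-1}\times\Gamma^*$. The new functions, restricted to the new grid, are their images under an invertible map. This completes the induction.

At the end $|\Gamma_j|=b_j$ for $j\le p$. Since $k\ge2p$, these $p$ sets were all chosen in prescribed intervals, so we may assume that $\varphi$ has no zero on their product. Use the point masses of $\Gamma_j$ for $j\le p$, and the counting measures of the $\Gamma_t^i$ for $t>p$. The resulting matrix $(\varphi(z)u_{i_{p+1}\dots i_k}(z))$ is invertible. □

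Write $q^{(p)}(y|x)=\prod_{j=1}^pq(y_j|x_j,\dots,x_p,y_1,\dots,y_{j-1})$ for the density of the next $p$ values.

**LEMMA 2.** *Under H1, if $\mu$ is a finite signed measure on $[0,1]^p$ and $\int q_0^{(p)}(y|x)\,\mu(dy)=0$ for all $x$, then $\mu=0$.*

PROOF. Disintegrate $\mu$ as $\bar\mu(dy_1)\mu^{y_1}(dy_2,\dots,dy_p)$, where $\bar\mu$ is the first marginal of $|\mu|$. Only the first factor of $q_0^{(p)}$ involves $x_1$. By H1, for each $(x_2,\dots,x_p)$ the product of the other factors has $\mu^{y_1}$-integral zero for $\bar\mu$-almost every $y_1$. By continuity, one null set serves for all $(x_2,\dots,x_p)$. Of the remaining factors only the first involves $x_2$, so the argument can be repeated for $\mu^{y_1}$. After $p$ steps we get $\mu=0$. □

Now fix two pairs $(q,\omega)$ and $(q',\omega')$ with admissible schemes. Let $Q,Q'$ be their window laws, and let $\pi,\pi'$ be the laws of $(Y_1,\dots,Y_n)$. A *thin product* is a product of signed measures, each living on a thin set of coordinates. The next lemma transfers all the contamination to one side. Its triangularity argument is familiar from random walks on semigroups [Brown (2000)].

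**LEMMA 3.** *There are signed measures $d_B$ on $[0,1]^B$, $B\subset\{1,\dots,n\}$, with the following properties.*

(i) *Their total variations are at most $C$. Each is a sum of thin products, and the total number of these is at most a constant $N_0=N_0(n)$.*

(ii) *For $0\le j\le n$, the number $\lambda_j=\sum_{B\subset\{j+1,\dots,n\}}d_B(1)$ lies in $[\gamma,1/\gamma]$.*

(iii) *The measure $e=\pi'-\sum_Bd_B\otimes\pi_{B^c}$ satisfies $\|e\|\le C\|Q-Q'\|$. If $\|Q'\|_h\le M_2$, then also $\|e\|_h\le C(M_2)\|Q-Q'\|_h$.*

PROOF. For a measure $a$ on $[0,1]^B$ define the operator $[a]\mu=a\otimes\mu_{B^c}$. If $a'$ lives on the coordinates $B'$, then

$$[a][a']=[a\otimes a'_{B'\setminus B}].\tag{3.2}$$

Group the windows according to the positions occupied by $W$ and by $R$. This gives $Q=\mathsf A\pi$ with $\mathsf A=\sum_B[\nu_B]$, where the $\nu_B$ are nonnegative and their masses add up to one. By H3, each $\nu_B$ is a sum of at most $2^n$ thin products. By H4, the numbers $c_S=\sum_{B\cap S=\emptyset}\nu_B(1)$ lie in $[\gamma,1]$. Define $\mathsf A',\nu'_B,c'_S$ likewise.

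If the marginals of $\mu$ on all proper subsets of $S$ vanish, then $(\mathsf A'\mu)_S=c'_S\mu_S$. Applying the factors $\mathsf A'-c'_S$ in order of increasing $|S|$ therefore annihilates the marginals one after another. Thus $\prod_S(\mathsf A'-c'_S)=0$. The polynomial

$$\mathsf p(z)=z^{-1}\Big\{1-\prod_S(1-z/c'_S)\Big\}$$

has bounded degree and coefficients, and $\mathsf p(\mathsf A')\mathsf A'$ is the identity. Expand $\mathsf p(\mathsf A')\mathsf A=\sum_B[d_B]$ by means of (3.2). Marginals and products of thin products are thin products, which gives (i).

The total mass of the terms with $B\cap S=\emptyset$ is multiplicative under (3.2). Hence $\sum_{B\cap S=\emptyset}d_B(1)=\mathsf p(c'_S)c_S=c_S/c'_S$, which gives (ii).

Finally, $e=\mathsf p(\mathsf A')(Q'-Q)$ and $\|\mathsf A'\mu\|\le\|\mu\|$. Also $\|[a]\mu\|_h\le\|a\|_h\|\mu\|_h$, and $\|\nu'_B\|_h\le\|Q'\|_h$ by positivity. This gives (iii). □

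Put $N=2N_0$. Let $K$ be a polynomial on $[0,1]$, extended by zero, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for $1\le j<s$. Set $K_y(z)=h^{-1}K((z-y)/h)$ if $y\le1/2$, and $K_y(z)=h^{-1}K((y-z)/h)$ otherwise. Then $hK_y$ is a signed mixture, of bounded total mass, of indicators of intervals of length at most $h$.

Let $k$ be $\ell$ or $\ell+1$. Divide the first $k+p+m$ coordinates into consecutive blocks $\Lambda_1,\Lambda_2,\Lambda_3$ of lengths $k,p,m$. When $k=\ell$ we integrate out coordinate $n$, collect terms, and keep the notation $d_B$. This does not affect (i), (iii) or the $\lambda_j$ with $j<n$.

Let $P_x$ be the law of $Y_{\Lambda_3}$ given $Y_{\Lambda_2}=x$. Given $x\in[0,1]^p$ and step functions $\chi=(\chi_t)_{t\in\Lambda_3}$, put $f_{k+j}=K_{x_j}$ for $j\le p$ and $f_t=\chi_t$ for $t\in\Lambda_3$. For $S\subset\Lambda_2\cup\Lambda_3$ let $f_S(z)=\prod_{t\in S}f_t(z_t)$, and for $S\subset\Lambda_3$ let $r_S(y)=P_y(f_S)$.

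Write $\mu\langle f\rangle$ for the measure on $[0,1]^{\Lambda_1}$ obtained by integrating the other coordinates against $f$, and put $V_S=\pi\langle f_S\rangle$. If $\bar z$ denotes the last $p$ coordinates of $z$, then $V_S$ has density

$$\pi_{\Lambda_1}(z)\int q^{(p)}(y|\bar z)\,r_{S\cap\Lambda_3}(y)\,f_{S\cap\Lambda_2}(y)\,dy.\tag{3.3}$$

Let $\mathcal A$ consist of $\Lambda_2$ and of the subsets of $\Lambda_2\cup\Lambda_3$ that do not contain $\Lambda_2$.

**LEMMA 4.** *Assume H1 and H2. There are a neighborhood $\mathcal N$ of $q_0$, numbers $h_0,\tau_0>0$ and a finite family of $m$-tuples of step functions with the following property. For each $x$ the family has a member $\chi^0$ such that*

$$\operatorname{dist}_N\Big(\sum_{S\in\mathcal A}\theta_SV_S\Big)\ge c\sum_{S\in\mathcal A}|\theta_S|\tag{3.4}$$

*for all real $\theta_S$, whenever $q\in\mathcal N$, $h\le h_0$ and $\max_t\|\chi_t-\chi_t^0\|_\infty\le\tau_0$.*

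PROOF. Fix $x^0$. We first find $\chi^0$ such that the functions $r^0_S$, $S\subset\Lambda_3$, computed from $q_0$ and $\chi^0$, are linearly independent on every line through $x^0$ parallel to an axis.

If $p\ge2$, then $m=1$ and we need $P_y(\chi^0)$ to be nonconstant on $p$ lines. By H2, each line excludes only a proper subspace of the step functions, so $\chi^0$ exists.

If $p=1$, take $\chi_t^0=1_{[0,1/2]}$ for all $t$. We show by induction on $m\ge0$ that the $r_S^0$ are independent on every interval. The case $m=0$ is trivial. A linear combination has the form

$$\int q_0(y|\cdot)\{u_0(y)+1_{[0,1/2]}(y)u_1(y)\}\,dy,$$

where $u_0,u_1$ are combinations for $m-1$. If it vanishes on an interval, H1 gives $u_0=0$ on $(1/2,1]$. So the coefficients of $u_0$ vanish, and then so do those of $u_1$.

Let $(q,x,h,\chi)\to(q_0,x^0,0,\chi^0)$, with $q$ and $\chi$ converging uniformly. Under the Doeblin condition $q\ge1/M$, the stationary law is continuous in $q$ for total variation. So $V_S$ converges in total variation to a measure $V_S^0$. This is given by (3.3) with $f_A(y)\,dy$, $A=S\cap\Lambda_2$, replaced by Lebesgue measure $\mu^A$ on the slice $\{y:y_A=x^0_A\}$. Hence $\sum_{\mathcal A}\theta_SV_S^0$ has the form (3.1), where $\varphi$ is the stationary density and

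$$u=\int q_0^{(p)}(y|\cdot)\,\mu(dy),\qquad \mu=\theta_{\Lambda_2}\mu^{\Lambda_2}+\sum_{A\subsetneq\Lambda_2}\Big(\sum_{S\subset\Lambda_3}\theta_{A\cup S}\,r_S^0\Big)\mu^A.$$

The $\mu^A$ are mutually singular, $\mu^{\Lambda_2}$ is the point mass at $x^0$, and every other slice contains one of the above lines. So $\mu\ne0$ unless all $\theta_S$ vanish.

By Lemmas 2 and 1, $\operatorname{dist}_N(\sum\theta_SV_S^0)$ is positive on the sphere $\sum|\theta_S|=1$, and so it is bounded below there. Thus (3.4) holds near $(q_0,x^0,0,\chi^0)$. Finitely many of the resulting neighborhoods of points $x^0$ cover $[0,1]^p$. □

Put $i=\ell+p+1$, and define

$$\eta=\sum_{B:\,\min B=i}(d_B)_{\{i\}},\qquad \Delta=h^s+\|e\|_h.$$

Coordinate $i$ is the first of $\Lambda_3$ when $k=\ell$, and the last of $\Lambda_2$ when $k=\ell+1$. We use it in both roles.

**LEMMA 5.** *Assume H1 and H2, and let $q\in\mathcal N$ and $h\le h_0$. For every $x$ and both values of $k$,*

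$$\Big\|\lambda_{k+p}P'_x-\sum_{B\subset\Lambda_3}d_B\otimes(P_x)_{\Lambda_3\setminus B}\Big\|\le C\Delta.\tag{3.5}$$

*For $k=\ell+1$, let $\zeta_y$ be the measure obtained from $d_{\{i\}\cup\Lambda_3}$ by integrating coordinate $i$ against $K_y$. Then*

$$\|\eta(K_{x_p})P'_x-\zeta_{x_p}\|\le C\Delta.\tag{3.6}$$

PROOF. Take the $\chi^0$ that Lemma 4 attaches to $x$. Let $\chi_t=\chi_t^0+\tau1_{I_t}$, where the $I_t$ are arbitrary intervals and $0\le\tau\le\tau_0$. Put

$$f=f_{\Lambda_2\cup\Lambda_3}-P'_x(f_{\Lambda_3})\,f_{\Lambda_2}.$$

The functions $q^{(p)}(\cdot|\bar z)$ and $r_S$ have bounded Hölder norms. By (3.3) and Taylor's formula,

$$\|V_{\Lambda_2\cup S}-r_S(x)V_{\Lambda_2}\|\le Ch^s,\qquad S\subset\Lambda_3.\tag{3.7}$$

The same bound for $q'$ gives $\|\pi'\langle f\rangle\|\le Ch^s$. Also $\|e\langle f\rangle\|\le C\|e\|_h$, by the mixture representation of $K_y$. Therefore

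$$\Big\|\sum_B(d_B\otimes\pi_{B^c})\langle f\rangle\Big\|\le C\Delta.$$

Suppose $B$ meets $\Lambda_1$. Each thin product in $d_B$ has a factor whose coordinates meet $\Lambda_1$ in a nonempty thin set. Integration against a product function then yields a split measure. Since $f$ is a combination of two product functions, these terms add up to a member of $\mathcal S_N$.

The other terms form a linear combination of the $V_S$. For $S\supset\Lambda_2$ the coefficients involve no kernel and are bounded, so (3.7) merges these terms into one multiple of $V_{\Lambda_2}$ at a cost $Ch^s$. We obtain $\operatorname{dist}_N(\sum_{\mathcal A}\theta_SV_S)\le C\Delta$, where

$$\theta_{\Lambda_2}=\sum_{B\subset\Lambda_3}d_B(f_B)\,r_{\Lambda_3\setminus B}(x)-\lambda_{k+p}P'_x(f_{\Lambda_3})$$

and, when $k=\ell+1$,

$$\theta_{\Lambda_2\setminus\{i\}}=\zeta_{x_p}(f_{\Lambda_3})-\eta(K_{x_p})P'_x(f_{\Lambda_3}).$$

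By Lemma 4 both are at most $C\Delta$ in absolute value. They are polynomials in $\tau\in[0,\tau_0]$ of degree at most $m$, so their coefficients of $\tau^m$ obey a bound of the same form. Up to sign, these coefficients are the values on the box $\prod I_t$ of the measures in (3.5) and (3.6). □

PROOF OF THEOREM 1. We show that for all $0<h\le1/2$,

$$\rho(q,q')\le C\Delta.\tag{3.8}$$

Since $\rho\le1$, we may suppose that $\Delta$ is smaller than any given constant. In particular $h\le h_0$. Let $F_x$ and $F'_x$ be the measures with densities $q(\cdot|x)$ and $q'(\cdot|x)$. The marginal of (3.5) on coordinate $i$, for $k=\ell$, gives

$$\|\mu^x-\eta\|\le C\Delta,\qquad\text{where }\mu^x=\lambda_{i-1}F'_x-\lambda_iF_x.\tag{3.9}$$

It remains to remove $\eta$. Taking $k=\ell+1$, we claim that

$$\sup_y|\eta(K_y)|\le C\Delta.\tag{3.10}$$

Let $p\ge2$. By H2 and compactness, after shrinking $\mathcal N$, for each $y$ there are $x,\tilde x$ with last coordinate $y$ and $\|P_x-P_{\tilde x}\|\ge c$. Since $m=1$, (3.5) says that $\lambda_iP'_x-\lambda_nP_x$ is within $C\Delta$ of a measure free of $x$. So $\|P'_x-P'_{\tilde x}\|$ is also bounded below. Subtracting (3.6) at $\tilde x$ from (3.6) at $x$ proves (3.10).

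Let $p=1$. Now $\Lambda_3$ has length $\ell$, and under $q_0$ the law $P_x$ has the form (3.1). By Lemma 1 and compactness, after shrinking $\mathcal N$, we have $\operatorname{dist}_{2N}(P_x)\ge c$ for all $x$. The terms of (3.5) with $B\ne\emptyset$ add up to a member of $\mathcal S_N$. So $\operatorname{dist}_N(P'_x)$ is bounded below. On the other hand $\zeta_x\in\mathcal S_N$, since it is a sum of at most $N_0$ thin products. Thus (3.6) gives $|\eta(K_x)|\operatorname{dist}_N(P'_x)\le C\Delta$, which proves (3.10).

For a measure $\mu$ on $[0,1]$ let $\mathsf K\mu$ have density $y\mapsto\mu(K_y)$. For an interval $I\subset[0,1/2]$ we have $\mathsf K\mu(I)=\int K(v)\mu(I+hv)\,dv$, and similarly on $(1/2,1]$. Hence $\|\mathsf K\mu\|\le C\|\mu\|$. The density of $\mu^x$ has bounded Hölder norm, so (3.9) and (3.10) give

$$\|\mu^x\|\le\|\mu^x-\mathsf K\mu^x\|+\|\mathsf K(\mu^x-\eta)\|+\|\mathsf K\eta\|\le C\Delta.$$

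Taking total masses, $|\lambda_{i-1}-\lambda_i|\le C\Delta$. As $\lambda_i\ge\gamma$, (3.8) follows.

Finally, $\|e\|_h\le h^{-p}\|e\|\le Ch^{-p}\|Q-Q'\|$. Take $h=\frac12\|Q-Q'\|^{1/(s+p)}$, or let $h\to0$ if $Q=Q'$. □

The remaining proofs use the splitting of Nummelin (1978). Let $\xi_t$, $t\in\mathbb Z$, be independent Bernoulli variables with mean $\beta=1/(2M)$. If $\xi_t=1$, draw $Y_t$ uniformly. Otherwise draw it from $(q(\cdot|X_t)-\beta)/(1-\beta)$, a density between $1/(2M)$ and $2M$. Call $t$ a *renewal* if $\xi_t=\dots=\xi_{t+p-1}=1$. From a renewal onward the chain does not depend on earlier draws.

**LEMMA 6.** *Under (1.2), $E\|\hat Q-Q\|\le CT^{-1/2}$. If $\|Q\|_h\le M_2$, then*

$$E\|\hat Q-Q\|_h\le C(M_2)\Big\{\Big(\frac{\log T}{Th^p}\Big)^{1/2}+\frac{\log^3T}{Th^p}\Big\}.$$

PROOF. Let $a_t$ be the least $a\ge0$ such that $t-p+1-a$ is a renewal. Then $P(a_t=a)\le Ce^{-ca}$. Fix $a$, and let $t$ run over one residue class modulo $a+p+n$. The processes

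$$J\mapsto1\{a_t=a,\ (Z_{t+1},\dots,Z_{t+n})\in J\}$$

depend on disjoint sets of draws, so they are independent. Let $\Sigma$ be the expected supremum of the absolute value of their centered sum. Boxes form a Vapnik–Chervonenkis class. Symmetrization and the entropy bound [van der Vaart and Wellner (1996), Sections 2.2, 2.3 and 2.6] give

$$\Sigma\le CE(\#\{t:a_t=a\})^{1/2}\le C(Te^{-ca})^{1/2}.\tag{3.11}$$

Summing over the residue classes and over $a$ proves the first assertion.

Now restrict the supremum to $\mathcal J_j$. Given the draws up to time $t$, the vector $(Y_{t+1},\dots,Y_{t+n})$ has density at most $M^n$. Its unconditional density is at least $M^{-n}$. So for each $J\in\mathcal J_j$ the mean of the uncentered sum is at most $v=CM_2e^{-ca}Th^j$.

Boxes pick out at most $T^C$ subsets of the sample. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables give $\Sigma\le C\{(v+\Sigma)\log T\}^{1/2}$. Hence $\Sigma\le C\{(v\log T)^{1/2}+\log T\}$. Use this for $a\le C\log T$, and (3.11) for larger $a$. The total is at most $C(M_2)\{(Th^j\log T)^{1/2}+\log^3T\}$. Divide by $(T-n+1)h^j$ and sum over $j\le p$. □

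PROOF OF THE UPPER BOUNDS IN THEOREMS 2 AND 3. Let $Q'$ be the window law of the pair selected in (1.3). In Theorem 2 we have $\|Q'-Q\|\le2\|\hat Q-Q\|+1/T$. A changed observation affects at most $n$ windows, so $E\|\hat Q-Q\|\le C(T^{-1/2}+\delta)$ by Lemma 6. Apply Theorem 1 and Jensen's inequality.

In Theorem 3 take $h=h_T$. H5 gives $\|\nu_B\|_h\le M_1$, so $\|Q\|_h\le CM_1$. On the event $\|\hat Q-Q\|_h\le1$ we have $\|Q'\|_h\le CM_1+3$. There (3.8) and Lemma 3(iii) give

$$\rho(\tilde q,q)\le C(M_1)\big(h^s+\|\hat Q-Q\|_h+1/T\big).$$

Off this event the inequality is trivial. Lemma 6 bounds the expectation by $C(M_1)h_T^s$. □

The next proof reveals part of a sample while keeping track of the exact law of the rest, as in the randomness recycler of Fill and Huber (2000).

PROOF OF THEOREM 4. Write the density of $(Y_1,\dots,Y_T)$ as $\prod_{t=p}^T\phi_t$. Here $\phi_p$ is the stationary density of the first $p$ values, and the other factors are transition densities. Each factor involves at most $p+1$ consecutive coordinates and lies in $[M^{-p},M^p]$. Define $\phi'_t$ likewise, and let $Z$ have density proportional to $\prod_t\max(\phi_t,\phi'_t)$.

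We construct a random set $B$ such that, given $(B,Z_B)$, the vector $Z_{B^c}$ has the marginal law of $Y_{B^c}$ under $q$. A scheme distributed as $(B,Z_B)$ and independent of the chain then turns the chain into a copy of $Z$. By symmetry the same can be done for $q'$.

Given $Z$, mark each $t$ independently with probability $1-\phi_t/\max(\phi_t,\phi'_t)$. Any $p+1$ consecutive coordinates of $Z$ have a bounded conditional density given the others. So the expected number of marks is at most $1+CT\int|q-q'|$.

Reveal the marks and the coordinates involved in the marked factors. At every stage $B$ is the set of revealed coordinates. We maintain a set $A\subset B$ with the following property.

($*$) Given everything revealed, $Z_{B^c}$ has the conditional law of $Y_{B^c}$ given $Y_A=Z_A$.

The joint density of $Z$ and the marks is $\prod\phi_t$ times a function of what has been revealed. So ($*$) holds initially with $A=B$. It persists if we reveal further coordinates and add them to both sets. We do this whenever fewer than $p$ unrevealed coordinates separate two revealed ones. Then each factor meets at most one of the maximal intervals of $B$.

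While $A\ne\emptyset$, choose such an interval $G$ that meets $A$. Let $\Phi$ be the product of the factors meeting $G$. Let $\partial G$ be the set of the other coordinates in these factors. There are at most $2p$ of them, and all are unrevealed. Put

$$r(z_{\partial G})=\int\Phi\,dz_G\Big/\int\Phi\,dz_{G\setminus A},$$

where in the denominator $z_{G\cap A}$ is held at its revealed value. Toss a coin with success probability $r(Z_{\partial G})/\sup r$, and reveal the outcome.

A success multiplies the conditional density by a constant times $r$. So ($*$) holds with $A$ replaced by $A\setminus G$, and we make this replacement. A failure multiplies it by a function of $z_{\partial G}$. In that case we reveal $Z_{\partial G}$ and add $\partial G$ to both sets, which restores ($*$). We then fill in short gaps as before.

At most $2p+1$ factors of $\Phi$ involve $z_{\partial G}$, so the success probability is at least $c(p,M)>0$. A success lowers by one the number of intervals meeting $A$. A failure does not raise this number, and it adds at most $4p$ coordinates to $B$. So the procedure ends with $A=\emptyset$, and $E|B|$ is at most $C(p,M)$ times the expected number of marks. With $A=\emptyset$, ($*$) is the required property. □

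PROOF OF THE LOWER BOUNDS IN THEOREMS 2 AND 3. We use Le Cam's two-point bound and Fano's lemma [Tsybakov (2009), Chapter 2]. Let $\varphi\not\equiv0$ be smooth with support in $(0,1)^p$. For a cube $J=x^*+[0,h]^p\subset[0,1]^p$ put

$$q_J(y|x)=q_0(y|x)+c_0h^s\varphi\big((x-x^*)/h\big)(2y-1).$$

For a small constant $c_0$ this density lies in $\mathcal N$. Moreover $\rho(q_J,q_0)\ge cc_0h^s$ and $\int|q_J-q_0|\le Ch^{s+p}$.

*The term in $\delta$.* We may suppose $\delta\ge T^{-1/2}$, since otherwise the other term dominates. Take $h^{s+p}=c\delta$ with $c$ small. For large $T$, the schemes that Theorem 4 provides for $q_0$ and $q_J$ are $\delta$-modifications of clean series. They give identical laws, so the risk is at least $ch^s$.

*A bound on likelihood ratios.* Condition on $\xi$. The stretches from one renewal up to the next are then independent. On a stretch of length $\tau$, the likelihood ratio $\mathcal L$ of $q_J$ to $q_0$ satisfies

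$$|\mathcal L-1|\le Cc_0h^s(1+Ch^s)^\tau\sum_t1\{X_t\in J\}.\tag{3.12}$$

The sum is over the times of the stretch with $\xi_t=0$, and for these $X_t$ lies within the stretch. The length of the stretch containing a given time has an exponential tail. Hence, for small $h$,

$$E\sum\tau^2(1+Ch^s)^{2\tau}\le CT,\tag{3.13}$$

where the sum is over the stretches meeting $\{1,\dots,T\}$. Disclosing $\xi$ and completing these stretches can only increase the Kullback–Leibler divergence. On each stretch we bound that divergence by the $\chi^2$ divergence.

*Clean data.* We have $P(X_t\in J\,|\,\xi)\le Ch^p$. By (3.12) and (3.13), the divergence is at most $Cc_0^2Th^{2s+p}$. For $h=h_T$ this equals $Cc_0^2\log T$. There are $\lfloor1/h_T\rfloor^p$ cubes with disjoint interiors, and the corresponding $q_J$ are $cc_0h_T^s$ apart. For small $c_0$, Fano's lemma gives the lower bound in Theorem 3.

*The term $T^{-s/(2s+2p)}$.* Let $I=[0,h]$ and $J=I^p$. Take $W=\emptyset$ and $H$ uniform on $I$. Let each time belong to $R$ independently with a fixed probability $\varepsilon>0$ such that $(1-\varepsilon)^n>\gamma$.

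Work under $q_0$. Given $\xi$ and the other values of the chain, $Y_t$ has a density $b\le C$. Condition also on $Z$. If $Z_t\notin I$, then $Y_t\notin I$. If $Z_t=z\in I$, the conditional probability that $Y_t\in I$ is

$$\frac{(1-\varepsilon)b(z)+\varepsilon h^{-1}\int_Ib}{(1-\varepsilon)b(z)+\varepsilon h^{-1}}\le Ch.$$

By successive conditioning, $P(X_t\in J\,|\,Z,\xi)\le Ch^p$. The likelihood ratio of a contaminated stretch is $E(\mathcal L\,|\,Z,\xi)$. By (3.12) it differs from one by at most $C\tau(1+Ch^s)^\tau h^{s+p}$. By (3.13), the total divergence is at most $CTh^{2s+2p}$.

Take $h^{s+p}=cT^{-1/2}$ with $c$ small. The two laws of the data are then within $1/4$ in total variation. H4 holds with probability tending to one, so conditioning $R$ on it changes this distance by $o(1)$. Le Cam's bound gives a risk of at least $ch^s$. □

PROOF OF THE COROLLARY. It suffices to show that (1.1) is Lipschitz for $\rho$ on $\mathcal Q$. All densities lie in $[1/M,M]$, so the median $a$ is Lipschitz. The function $v\mapsto F(a+v|x)-F(a-v|x)$ has slope between $1/M$ and $2M$ until it reaches one. Hence $\sigma$ is Lipschitz and lies in $[1/(4M),1]$.

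The root of (1.1) lies in $[0,1]$. There the left side has derivative in $g$ at most $-\min_{|v|\le4M}\psi'(v)<0$. It is Lipschitz in $\sigma$ and, after integration by parts, in $F$. The result follows. □
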